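\documentclass{elsarticle}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{referencetheorem}{Theorem}
\renewcommand{\thereferencetheorem}{\Alph{referencetheorem}}
\theoremstyle{definition}\newtheorem*{definition}{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}
\title{On everywhere divergence of the Chebyshev Greedy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Chebyshev Greedy Algorithm (CGA) converges in every uniformly smooth Banach space, while Dereventsov found a smooth renorming of $\ell_1$, a dictionary, and an element for which it diverges. We show that in a smooth space divergence can occur for every element for which it is not trivially excluded. Namely, we construct a smooth and uniformly convex norm on $\ell_2$, arbitrarily close to the usual one, and an uncountable dictionary, such that the CGA can be carried out for every $f$, and each of its realizations diverges unless $f$ is a multiple of a single element of the dictionary. If the dictionary is not required to be normalized, divergence can be arranged for every $f \neq 0$. We also show that for $0<t<1$ every separable infinite-dimensional Banach space has an equivalent smooth norm and a countable dictionary for which all realizations of the weak version of the algorithm, with weakness parameter $t$, diverge for all $f$ outside a meager and Haar null set.
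\end{abstract}
\end{frontmatter}

\section{Introduction}\label{introduction}

The subject of this paper is the size of the set on which a greedy algorithm in a Banach space can diverge. We work with the Weak Chebyshev Greedy Algorithm (WCGA) of V.\,N.~Temlyakov~\cite{T}, which extends the Orthogonal Greedy Algorithm to Banach spaces.

All spaces are real. A Banach space $X$ is smooth if each $x \neq 0$ has exactly one norming functional $F_x$, that is, a functional with $\n{F_x}=1$ and $F_x(x)=\n{x}$. A dictionary is a symmetric set $\D \subset X$ of unit vectors with dense linear span. We write $\R\D$ for the set of all scalar multiples of its elements. Given a smooth space $X$, a dictionary $\D$, an element $f \in X$, and a weakness sequence $\{t_n\}_{n=1}^\infty \subset [0,1]$, the algorithm proceeds as follows.

\begin{definition}{\bf(WCGA)}
Start with $f_0=f$. For $n \geq 1$, as long as $f_{n-1} \neq 0$,
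\begin{enumerate}
\item select $\phi_n \in \D$ with $F_{f_{n-1}}(\phi_n) \geq t_n \sup_{g \in \D} F_{f_{n-1}}(g)$,
\item let $G_n$ be a best approximation to $f$ from $\Phi_n = \spn\{\phi_1,\dots,\phi_n\}$,
\item put $f_n = f-G_n$.
\end{enumerate}
The case $t_n=1$ for all $n$ is the Chebyshev Greedy Algorithm (CGA).
\end{definition}

Any admissible sequence of choices is a realization. A realization converges if $f_n \to 0$ or if it stops at a zero remainder, and diverges otherwise. As in~\cite{D}, the algorithm is said to diverge for $f$ if at least one realization does. We will often use the standard fact that $F_{f_n}$ vanishes on $\Phi_n$.

With a constant positive weakness sequence the WCGA converges in all uniformly smooth spaces~\cite{T}. Dilworth, Kutzarova, and Temlyakov~\cite{DKT} extended this to a class of spaces with a Fr\'echet differentiable norm. In the other direction, Dereventsov~\cite[Section~4]{D} proved that smoothness alone is not enough. He used a renorming of $\ell_1$ from~\cite{DDGS}, a version of which had served Livshits~\cite{L} in an example for the $X$-Greedy Algorithm. For non-symmetric dictionaries in a Hilbert space, a divergence example for the pure greedy algorithm was given by Borodin~\cite{B}.

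The divergence results of~\cite{B,D,L} assert the existence of a bad element. In~\cite{D} the dictionary is fitted to that element, and the proof follows the resulting sequence of choices step by step. This leaves room for a positive theory in smooth spaces. The CGA might converge for a typical element, or on a dense set, or at least for sums of dictionary elements with rapidly decreasing coefficients, especially if the space is close to a Hilbert space.

Our main goal is to rule out all of these possibilities. We construct a smooth, uniformly convex, almost Hilbert space and a dictionary for which every realization of the CGA either stops after the first step or diverges. We are not aware of an earlier everywhere divergence result for this algorithm in a smooth space. Our second goal is to treat weakness parameters $t_n<1$, for which such a dichotomy is impossible. We show that all realizations can still diverge for almost every element, after a smooth renorming of any separable infinite-dimensional space.

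The results are stated in section~\ref{results}. The main example is constructed in section~\ref{proofs}, and the weak algorithm is treated in section~\ref{weak}.

\section{Divergence of the WCGA in smooth Banach spaces}\label{results}

We first recall the two results closest to ours. The positive one is from~\cite{DKT}.

\begin{referencetheorem}\label{thmA}
Let $X$ be a reflexive space with the Kadec--Klee property and a Fr\'echet differentiable norm. Then the WCGA with $t_n=t \in (0,1]$ converges for every dictionary and every $f \in X$.
\end{referencetheorem}

The negative one is from~\cite[Section~4]{D}.

\begin{referencetheorem}\label{thmB}
There exist an equivalent smooth norm on $\ell_1$, a dictionary $\D$, and a linear combination $f$ of two elements of $\D$, such that the CGA diverges for $f$.
\end{referencetheorem}

In a strictly convex space the CGA recovers every non-zero $f \in \R\D$ in one step. Our main theorem shows that it may converge for nothing else.

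\begin{theorem}\label{main}
For every $\varepsilon>0$ there exist a norm $\n{\cdot}$ on $\ell_2$ and a dictionary $\D$ in $X=(\ell_2,\n{\cdot})$ with the following properties.
\begin{enumerate}
\item $\n{x}_2 \leq \n{x} \leq (1+\varepsilon)\n{x}_2$ for all $x$, and $X$ is smooth and uniformly convex, with modulus of convexity of power type $2$.
\item Every $F \in X^*$ attains its supremum on $\D$, so that each step of the CGA can always be performed.
\item For every $f \in X \setminus \R\D$, every realization of the CGA diverges.
\end{enumerate}
\end{theorem}

A uniformly convex space is reflexive and has the Kadec--Klee property. Thus $X$ meets all the assumptions of Theorem~\ref{thmA}, except that its norm is G\^ateaux rather than Fr\'echet differentiable. The dictionary that we construct is uncountable and depends on $\varepsilon$.

The first corollary concerns arbitrary weakness sequences. It also applies to the generalized approximate algorithm (gAWCGA) of~\cite{D}, with any inaccuracy parameters, since exact steps are admissible there.

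\begin{corollary}\label{cor_weak}
For the space and the dictionary constructed in Theorem~\ref{main}, the WCGA with any weakness sequence diverges for every $f \notin \R\D$. If $t_1<1$, it diverges for every $f$ outside a fixed one-dimensional subspace.
\end{corollary}

Dictionary elements are often only required to satisfy $\n{g} \leq 1$ (see, e.g.,~\cite{DT}). With this convention no non-zero element has to be excluded.

\begin{corollary}\label{cor_all}
For every $\varepsilon>0$ there exist a space $Y$ with property~1 of Theorem~\ref{main} and a symmetric set $\mathcal{E} \subset Y$ with dense span and $0<\inf_{g\in\mathcal{E}}\n{g} \leq \sup_{g\in\mathcal{E}}\n{g} \leq 1$, such that every functional attains its supremum on $\mathcal{E}$, and every realization of the CGA with respect to $\mathcal{E}$ diverges for every $f \neq 0$.
\end{corollary}

The next simple statement shows that the dichotomy of Theorem~\ref{main} cannot hold for all realizations of a weak algorithm.

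\begin{proposition}\label{prop}
Let $\D$ be a dictionary in a smooth infinite-dimensional Banach space, and let $t_n<1$ for all $n$. Then for some $f$ the WCGA has a convergent realization that never stops.
\end{proposition}

However, the elements with a convergent realization can form a negligible set, whatever the isomorphic type of the separable space. Call a set \emph{thin} if it is covered by finitely many proper $F_\sigma$ linear subspaces. Thin sets are meager and Haar null.

\begin{theorem}\label{generic}
Let $X$ be a separable infinite-dimensional Banach space.
\begin{enumerate}
\item For every $0<t<1$ there exist an equivalent smooth norm, a countable dictionary, and a thin set $\mathcal{N}$, such that for $f \notin \mathcal{N}$ every realization of the WCGA with $t \leq t_n<1$ for all $n$ diverges.
\item If $X$ is the direct sum of two closed infinite-dimensional subspaces, then one such norm, dictionary, and set $\mathcal{N}$ serve all weakness sequences with $t_n<1$ and $\liminf_{n\to\infty} t_n>0$.
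\end{enumerate}
\end{theorem}

Here the restriction $t_n<1$ only ensures that realizations exist.

\section{Proofs of Theorem~\ref{main} and its corollaries}\label{proofs}

We begin with an outline. Apart from one pair $\pm e$, each element of the dictionary has several small components, called tags. After the first step, a tag of the selected element is never parallel to a non-zero corresponding component of the remainder. This rests on the familiar fact that a step of steepest descent for a quadratic form is exact only at an eigenvector. Thus a selected element with a non-zero coefficient leaves an error that other elements have to correct. Such elements exist, since the dictionary is complete, but they are passed over whenever a certain part of the remainder lies outside a dense subspace $R$. Further small components, called seeds, keep that part outside $R$ at all but six steps. We therefore give each element seven tags.

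We realize $\ell_2$ as the orthogonal sum
\[
H = \R e \oplus V_1 \oplus V_2 \oplus \cdots,
\]
where $e$ is a unit vector and each $V_m$ is a copy of $\ell_2$ with its standard coordinates. The Hilbert norm is denoted by $|\cdot|$. Put $Z=V_1 \oplus V_2 \oplus V_3$. For $x \in H$ let $x^0=\ip{x}{e}$, and let $x^m$ and $x^Z$ be the projections of $x$ onto $V_m$ and $Z$.

Let $T$ be the operator on $Z$ that multiplies the $l$-th coordinate in each of $V_1,V_2,V_3$ by $2^{-l}$, and let $R=T(Z)$. The subspace $R$ contains all finitely supported vectors of $Z$ and is invariant under all coordinate projections. Every infinite set of coordinates of $Z$ supports a unit vector that is not in $R$. For $y \in Z$ define
\[
\Psi(y) = \max_{u \in Z,\ |u| \leq 1} \Big( \ip{u}{y} - \tfrac12 \ip{Tu}{u} \Big).
\]
This is the usual smoothing of a norm by a strictly convex term on the dual side (compare~\cite[Chapter~II]{DGZ}). The function $\Psi$ is even, non-negative, convex, and $1$-Lipschitz, and $\Psi(0)=0$. By strict concavity the maximum is attained at a single point $u(y)$. The subdifferential of $\Psi$ at $y$ is the set of maximizers, so $\Psi$ is G\^ateaux differentiable with gradient $u(y)$. The condition for a maximum reads $y=Tu(y)+\mu u(y)$, where $\mu \geq 0$, and $\mu=0$ if $|u(y)|<1$. If $y \notin R$ then $\mu>0$. Hence
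\begin{equation}\label{rough}
y \notin R \quad\Longrightarrow\quad |u(y)|=1, \quad \ip{y}{u(y)} \geq 0, \quad u(y) \in \R y+R.
\end{equation}

Fix a self-adjoint operator $A$ on $\ell_2$ with $0 \leq A \leq I$ and with no eigenvectors, for instance a unitary copy of multiplication by the variable on $L_2[0,1]$. Fix an even $C^\infty$ function $\theta\colon\R \to [0,1]$ with $\theta(s)=1$ for $|s| \leq 1/4$ and $\theta(s)=0$ for $|s| \geq 1/2$. Given numbers $p_j,q_j \in [0,1]$ for $j \geq 4$, put
\begin{gather*}
h_j(s) = (s^2-p_j^2)^2 (s^2-q_j^2)^2,
\\
Q(x) = \theta(x^0)\Psi(x^Z) + \sum_{j \geq 4} h_j(x^0) \ip{Ax^j}{x^j} \geq 0.
\end{gather*}

\begin{lemma}\label{norm}
For every $\varepsilon>0$ there is $0<\sigma<1$ such that the following holds for all choices of $p_j,q_j$. If $P(x)=|x|^2+\sigma Q(x)$, then $\{P \leq 1\}$ is the unit ball of a norm $\n{\cdot}$ with property~1 of Theorem~\ref{main}. If $\n{x}=1$, then $P(x)=1$, the functional $F_x$ is a positive multiple of the G\^ateaux gradient $\nabla P(x)$, and
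\begin{equation}\label{gradient}
|\nabla P(x)-2x| \leq 1/100.
\end{equation}
\end{lemma}

\begin{proof}
We have $Q=\max_u Q_u$, where $u$ runs over the unit ball of $Z$ and
\[
Q_u(x) = \theta(x^0)\Big(\ip{u}{x}-\tfrac12\ip{Tu}{u}\Big) + \sum_{j \geq 4} h_j(x^0)\ip{Ax^j}{x^j}.
\]
The last sum is a polynomial of degree $8$ in $x^0$, whose coefficients are quadratic forms bounded by an absolute constant. So there is a constant $L \geq 1$, independent of $u,p_j,q_j$, which bounds the first and second derivatives of $Q_u$ on $\Omega=\{|x| \leq 2\}$. Choose $\sigma$ with $\sigma L=\min\{\varepsilon/2,1/100\}$. Then on $\Omega$ the function $Q$ is $L$-Lipschitz, $P$ is $5$-Lipschitz, and $P(x)-|x|^2/2$ is convex, being a maximum of convex functions.

The function $P$ is even, $P(x) \geq |x|^2$ on $H$, and $P(x) \leq |x|^2+\sigma L|x|$ on $\Omega$. Hence $\{P \leq 1\}$ is a closed symmetric convex set with boundary $\{P=1\}$, and it lies between the Hilbert balls of radii $1-\sigma L$ and $1$. This gives the stated equivalence of norms. If $\n{x},\n{x'} \leq 1$, then $P((x+x')/2) \leq 1-|x-x'|^2/8$, and the Lipschitz bound yields
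\[
\n{(x+x')/2} \leq \big(1+|x-x'|^2/40\big)^{-1}.
\]
Thus the modulus of convexity is of power type $2$.

Finally, $Q$ is G\^ateaux differentiable because $\Psi$ is, and~\eqref{gradient} follows from the Lipschitz bound for $Q$. Let $\n{x}=1$ and let $F$ be any norming functional of $x$. If $\ip{\nabla P(x)}{v}<0$, then $P(x+sv)<1$ for small $s>0$, so $F(v) \leq 0$. Therefore $F$ is a positive multiple of the non-zero vector $\nabla P(x)$, and the norm is smooth.
\end{proof}

We now construct the dictionary. Fix $\sigma$ from Lemma~\ref{norm} and put
\begin{gather*}
a=1/100, \qquad a_0=a\sigma/100, \qquad a_k=a(1-2^{-k}) \quad (k \geq 1),
\\
\gamma_k=4^{-k-6}, \qquad b_k=a_0\gamma_k/9, \qquad \psi_k=(1-a_k^2-9b_k^2)^{1/2} \quad (k \geq 0).
\end{gather*}
Note that $\psi_k>0.99$. A \emph{layer} is a pair $(m,k)$ with either $m \in \{1,2,3\}$ and $k \geq 1$, or $m \geq 4$ and $k=0$. In the first case let $V_{m,k}$ consist of the vectors in $V_m$ whose first $k-1$ coordinates vanish. In the second case let $V_{m,0}=V_m$. The projection of $x$ onto $V_{m,k}$ is denoted by $x^{m,k}$.

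Cover the unit sphere of each $V_{m,k}$ by countably many caps
\[
\{z \in V_{m,k} : |z|=1,\ |z-r| \leq 1/4\},
\]
whose centers $r \in V_{m,k}$ are finitely supported unit vectors. Enumerate the caps of all layers as $C_1,C_2,\dots$, and let $(m_i,k_i)$ and $r_i$ be the layer and the center of $C_i$. For each $i$ choose
\begin{itemize}
\item a set $J_i \subset \{4,5,\dots\} \setminus \{m_i\}$ of seven elements, so that these sets are pairwise disjoint;
\item two vectors $v_i,v'_i \notin R$ with $|v_i|=|v'_i|=1$, lying in two different spaces among $V_1,V_2,V_3$, both other than $V_{m_i}$, so that all these vectors have pairwise disjoint supports.
\end{itemize}
We call $v_i,v'_i$ the \emph{seeds}. They form an orthonormal system. They are also linearly independent modulo $R$, since $R$ is invariant under coordinate projections.

The \emph{cluster} $\K_i$ consists of all vectors
\begin{equation}\label{element}
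g = \psi_k e + a_k z + b_k \Big( \pm v_i \pm v'_i + \sum_{j \in J_i} w_j \Big), \qquad k=k_i,
\end{equation}
where the \emph{main vector} $z \in C_i$, the two signs, and the \emph{tags} $w_j \in V_j$, $|w_j|=1$, vary independently. The clusters are disjoint. The eleven terms of~\eqref{element} lie in different summands of $H$, so $|g|=1$. Also $|g-e| \leq 2a$. Put
\[
\D^+ = \{e\} \cup \bigcup_{i \geq 1} \K_i, \qquad \D = \D^+ \cup (-\D^+).
\]

To specify the norm, let $p_j=\psi_0$ for all $j$. Let $q_j=\psi_{k_i}$ if $j \in J_i$, and $q_j=\psi_0$ if $j$ lies in no $J_i$. Denote by $X$ the space $H$ with the norm from Lemma~\ref{norm}. This choice ensures that
\begin{equation}\label{Qzero}
Q(x)=0 \quad\text{if } x \in \spn\{e,g\},\ g \in \K_i,\ |x^0| \in \{\psi_0,\psi_{k_i}\}.
\end{equation}
Indeed, $\theta(x^0)=0$. If $x^j \neq 0$ for some $j \geq 4$, then either $j \in J_i$, or $j=m_i$ and $k_i=0$. In both cases $h_j(x^0)=0$. Since also $Q(e)=0$, all elements of $\D$ have norm one in $X$.

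We need an elementary property of the caps:
\begin{equation}\label{cap}
\parbox{0.85\textwidth}{for $y \in V_{m_i,k_i}$ the function $\ip{y}{\cdot}$ attains its maximum on $C_i$, and if the maximum is positive, then all maximizers lie in $\spn\{y,r_i\}$.}
\end{equation}
This is clear if $y$ is a multiple of $r_i$. Otherwise, turn the component of $z \in C_i$ orthogonal to $r_i$ into the direction of the corresponding component of $y$. The vector stays in $C_i$, and $\ip{y}{z}$ strictly increases unless nothing has changed. This reduces the problem to a compact arc in $\spn\{y,r_i\}$.

For $y \in H$ write $M(y)=\sup_{g \in \D}\ip{y}{g}$.

\begin{lemma}\label{dictionary}
The set $\D$ is a dictionary, and the supremum $M(y)$ is always attained. For every layer $(m,k)$
\begin{equation}\label{lower}
\psi_k|y^0| + a_k|y^{m,k}| \leq M(y),
\end{equation}
and for every $g$ of the form~\eqref{element}
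\begin{equation}\label{extras}
\big| \ip{y}{g} - \psi_k y^0 - a_k\ip{y}{z} \big| \leq \gamma_k M(y).
\end{equation}
\end{lemma}

\begin{proof}
By symmetry we may assume $y^0 \geq 0$. Take a unit vector $z \in V_{m,k}$ with $\ip{y}{z}=|y^{m,k}|$ and a cap of this layer containing it. Choose the signs and tags in~\eqref{element} so that their contributions to $\ip{y}{g}$ are non-negative. Then $\ip{y}{g} \geq \psi_k|y^0|+a_k|y^{m,k}|$, which proves~\eqref{lower}.

In particular $|y^m| \leq M(y)/a_0$ for all $m \geq 1$. This gives~\eqref{extras}, because $9b_k/a_0=\gamma_k$. It also follows from~\eqref{lower} that $M(y)>0$ for $y \neq 0$, so the span of $\D$ is dense.

Let $B$ be the supremum of $|y^0|$ and of the left-hand sides of~\eqref{lower} over all layers. Along any enumeration of the layers $|y^{m,k}| \to 0$, so this supremum is attained. By the above, $\ip{y}{g} \geq B$ for some $g \in \D$, which settles the case $M(y)=B$. On $\K_i$ and $-\K_i$ the function $\ip{y}{\cdot}$ attains its maximum by~\eqref{cap}, and this maximum is at most
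\[
B + |\ip{y}{v_i}| + |\ip{y}{v'_i}| + \sum_{j \in J_i}|y^j|.
\]
The last expression tends to $B$ as $i \to \infty$. Hence if $M(y)>B$, only finitely many clusters matter, and the supremum is again attained.
\end{proof}

It remains to prove property~3. For the sake of the corollaries we leave the first step free. By a \emph{run} for $f \neq 0$ we mean a realization in which $\phi_1 \in \D$ is arbitrary and all further steps are those of the CGA. Fix a run. Only steps that are actually performed are considered below.

Changing signs does not affect the spaces $\Phi_n$, so we may assume that $\phi_n \in \D^+$. For $n \geq 2$ put
\[
x_n = \pm f_{n-1}/\n{f_{n-1}}, \qquad y_n=\nabla P(x_n), \qquad M_n=M(y_n),
\]
with the sign chosen so that
\begin{equation}\label{run}
\ip{y_n}{\phi_n}=M_n>0, \qquad \ip{y_n}{\phi_l}=0 \quad (l<n).
\end{equation}
If the first step is also a step of the CGA, we use the same notation for $n=1$. When $\phi_n \neq e$, its main vector is denoted by $z_n$.

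By~\eqref{run} the elements $\phi_n$ are linearly independent. Moreover,
\begin{equation}\label{last}
\text{for $n \geq 2$ the coefficient of $\phi_n$ in $G_n$ is not zero.}
\end{equation}
Otherwise $f_n=f_{n-1}$ by uniqueness of best approximation, and $F_{f_{n-1}}$ would vanish on $\phi_n$.

\begin{lemma}\label{basic}
Let $n \geq 2$. Then $|x_n^0| \leq 1/4$, and $\phi_n$ lies in a cluster that contains none of $\phi_1,\dots,\phi_{n-1}$. If $(m,k)$ is the layer of this cluster, then
\begin{equation}\label{third}
a_k\ip{y_n}{z_n} \geq M_n/3.
\end{equation}
\end{lemma}

\begin{proof}
From $\ip{y_n}{\phi_1}=0$ and~\eqref{gradient} we get $|\ip{x_n}{\phi_1}| \leq 1/200$. Hence $|x_n^0| \leq 1/200+2a<1/4$.

If $\phi_1=e$, then $y_n^0=0$. If $\phi_1$ comes from a layer $(m',k')$, then~\eqref{extras} and~\eqref{lower} give
\[
\psi_{k'}|y_n^0| \leq a_{k'}|y_n^{m',k'}|+\gamma_{k'}M_n \leq (1+\gamma_{k'})M_n-\psi_{k'}|y_n^0|.
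\]
In both cases $|y_n^0| \leq 0.6M_n$. Therefore $\phi_n \neq e$, and~\eqref{third} follows from~\eqref{extras}.

Suppose that $\phi_l$, $l<n$, lies in the same cluster as $\phi_n$. Then $|z_n-z_l| \leq 1/2$, and we arrive at the contradiction
\[
M_n = \ip{y_n}{\phi_n-\phi_l} \leq \tfrac12 a_k|y_n^{m,k}|+2\gamma_kM_n < M_n. \qedhere
\]
\end{proof}

\begin{lemma}\label{layers}
Each layer $(m,k)$ with $m \leq 3$ is used at only finitely many steps.
\end{lemma}

\begin{proof}
Suppose that the layer is used at a step $n \geq 2$. Write $\gamma=\gamma_k$, $y=y_n/M_n$, $\rho=|y^{m,k}|$, and $\hat y=y^{m,k}/\rho$. By~\eqref{third} we have $a_k\rho \geq 1/3$. Estimates~\eqref{lower} and~\eqref{extras} give
\[
\psi_k|y^0|+a_k\rho \leq 1 \leq \psi_ky^0+a_k\rho\ip{\hat y}{z_n}+\gamma.
\]
Consequently
\begin{equation}\label{close}
\psi_ky^0 \geq -\gamma, \qquad |z_n-\hat y|^2 = 2\big(1-\ip{\hat y}{z_n}\big) \leq 6\gamma.
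\end{equation}
If the same layer was used at a step $l<n$, then $\ip{y}{\phi_l}=0$ and~\eqref{extras} imply $a_k\rho\ip{\hat y}{z_l} \leq 2\gamma$. Hence
\begin{equation}\label{angle}
\ip{z_n}{z_l} \leq 6\gamma+\sqrt{6\gamma} \leq 3\sqrt{\gamma} = 3 \cdot 2^{-k-6}.
\end{equation}

Next we compare with the layer $(m,k+1)$. Let $c$ be the $k$-th coordinate of $\hat y$. Then $|y^{m,k+1}| \geq \rho(1-c^2)$, so
\[
\psi_{k+1}|y^0|+a_{k+1}\rho(1-c^2) \leq 1 \leq \psi_k|y^0|+a_k\rho+\gamma.
\]
Put $\Delta=a_{k+1}-a_k=a2^{-k-1}$. Since $\psi_k-\psi_{k+1} \leq 2a\Delta$, $|y^0| \leq 1$, and $1/\rho \leq 3a$, we obtain $\Delta-ac^2 \leq 3a(2a\Delta+\gamma)$. That is,
\[
c^2 \geq (1-6a^2)2^{-k-1}-3\gamma \geq 2^{-k-2}.
\]
By~\eqref{close}, the $k$-th coordinate of $z_n$ has modulus at least $2^{-k/2-2}$.

Take $N$ such steps at which this coordinate has the same sign. Estimating the squared Hilbert norm of the mean of their main vectors by means of~\eqref{angle}, we find
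\[
2^{-k-4} \leq 1/N+3 \cdot 2^{-k-6}.
\]
Thus $N \leq 2^{k+6}$.
\end{proof}

\begin{lemma}\label{six}
The layers $(m,0)$, $m \geq 4$, are used at no more than six steps in total.
\end{lemma}

\begin{proof}
Call a step $n$ \emph{regular} if $n \geq 3$ and $f_{n-1}^Z \notin R$, and \emph{irregular} otherwise. Let $n$ be regular, and let $\phi_n \in \K_i$ have layer $(m,k)$. We claim that
\begin{equation}\label{regular}
m \leq 3 \qquad\text{and}\qquad z_n \in \R f_{n-1}^m+R.
\end{equation}
By Lemma~\ref{basic} we have $\theta(x_n^0)=1$, so $y_n^Z=2x_n^Z+\sigma u(x_n^Z)$. Now~\eqref{rough} gives
\[
|y_n^Z| \geq \sigma, \qquad y_n^Z \in \R f_{n-1}^Z+R.
\]
Hence $|y_n^p| \geq \sigma/2$ for some $p \in \{1,2,3\}$, and~\eqref{lower} for the layer $(p,1)$ gives $M_n \geq a\sigma/4$. If $k=0$, then~\eqref{third} and~\eqref{gradient} would give $M_n \leq 3a_0|y_n| \leq 9a_0<a\sigma/4$. So $m \leq 3$.

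The vector $z_n$ maximizes $\ip{y_n}{\cdot}$ on $C_i$, and the maximum is positive by~\eqref{third}. Thus $z_n \in \spn\{y_n^{m,k},r_i\}$ by~\eqref{cap}. The vectors $r_i$ and $y_n^m-y_n^{m,k}$ are finitely supported and so belong to $R$. This proves~\eqref{regular}.

It remains to show that there are at most six irregular steps. Let $U_n \subset Z$ be the linear span of $R$, the components $f^1,f^2,f^3$, the seeds of $\phi_1,\dots,\phi_n$, and those of their main vectors that lie in $Z$. Then $U_n$ contains $\phi_l^p$ and $f_l^p$ for all $l \leq n$ and $p \in \{1,2,3\}$. We make two observations.
\begin{itemize}
\item If step $n$ is regular, then $z_n \in U_{n-1}$ by~\eqref{regular}.
\item If step $n+1 \geq 3$ is irregular, then $f_n^p \in R$ for $p=1,2,3$. By~\eqref{last} it follows that $\phi_n^p \in U_{n-1}$ for these $p$. Hence both seeds of $\phi_n$ lie in $U_{n-1}$.
\end{itemize}
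Let $n_1<\dots<n_q$ be the first $q \geq 1$ irregular steps after step $2$. Put $N=n_q-1$, and let $\nu$ be the number of seeds of $\phi_1,\dots,\phi_N$. By Lemma~\ref{basic} no seed occurs twice, so $\dim(U_N/R) \geq \nu$.

On the other hand, we start with $\dim(U_0/R) \leq 3$. Exactly $q+1$ of the first $N$ steps are irregular, so the main vectors raise the dimension by at most $q+1$. The seeds raise it by at most $\nu-2q$. Therefore
\[
\nu \leq 3+(q+1)+(\nu-2q),
\]
that is, $q \leq 4$. Together with steps $1$ and $2$ this makes at most six irregular steps.
\end{proof}

\begin{lemma}\label{tag}
Let $n \geq 1$ be a step of the CGA, let $\phi_n \in \K_i$, and let $j \in J_i$. If $f_{n-1}^j$ is a non-zero multiple of $\phi_n^j$, then $|x_n^0| \in \{\psi_0,\psi_{k_i}\}$. In particular, this can happen only for $n=1$.
\end{lemma}

\begin{proof}
We have
\[
y_n^j = 2x_n^j+2\sigma h_j(x_n^0)Ax_n^j,
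\]
and $y_n^j \neq 0$ because $\ip{y_n^j}{x_n^j}>0$. The tag $w_j$ of $\phi_n$ maximizes $\ip{y_n^j}{\cdot}$ on the unit sphere of $V_j$, so it is parallel to $y_n^j$. By assumption it is also parallel to $x_n^j$. Since $A$ has no eigenvectors, $h_j(x_n^0)=0$. The last assertion follows from Lemma~\ref{basic}.
\end{proof}

\begin{lemma}\label{plane}
If a run for $f$ converges, then $f \in \spn\{e,\phi_1\}$.
\end{lemma}

\begin{proof}
Write $G_N=\sum_{n \leq N}\lambda_{N,n}\phi_n$. If the run stops, limits in $N$ are understood as values at the last step.

Let $\phi_n \in \K_i$. By Lemma~\ref{basic}, no other selected element has a tag in any of the seven spaces $V_j$, $j \in J_i$. By Lemma~\ref{six}, at most six of these spaces contain the main vector of a selected element. So there is $j \in J_i$ with $\phi_l^j=0$ for all $l \neq n$. Then $G_N^j=\lambda_{N,n}\phi_n^j$ for $N \geq n$. Hence the limit $\lambda_n=\lim_N\lambda_{N,n}$ exists, and
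\[
f_{n-1}^j = f^j = \lambda_n\phi_n^j.
\]
Lemma~\ref{tag} now shows that $\lambda_n=0$ for every $n \geq 2$. If $\phi_1=e$, put $\lambda_1=0$.

Each coordinate of each space $V_m$ is non-zero on only finitely many $\phi_n$. For $m \geq 4$ this follows from Lemmas~\ref{basic} and~\ref{six}. For $m \leq 3$, the $l$-th coordinate is non-zero on at most one seed, and it vanishes on all main vectors except those from the layers $(m,k)$ with $k \leq l$. So Lemmas~\ref{basic} and~\ref{layers} apply.

We may therefore pass to the limit in $G_N \to f$ term by term in each such coordinate. This gives $f^m=\lambda_1\phi_1^m$ for all $m \geq 1$, that is, $f-\lambda_1\phi_1 \in \R e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Properties~1 and~2 are contained in Lemmas~\ref{norm} and~\ref{dictionary}. Suppose that a realization of the CGA for $f$ converges. We have to show that $f \in \R\D$, and may assume that $f \notin \R e$.

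By Lemma~\ref{plane}, $\phi_1$ lies in some cluster $\K_i$, and $f$ is a linear combination of $e$ and $\phi_1$ with a non-zero coefficient of $\phi_1$. Put $k=k_i$, and let $x=\pm f/\n{f}$ with $x^0 \geq 0$. Lemma~\ref{tag} gives $x^0 \in \{\psi_0,\psi_k\}$, so $Q(x)=0$ by~\eqref{Qzero}. Since $Q \geq 0$, also $\nabla Q(x)=0$. Hence $|x|=1$ and $\nabla P(x)=2x$. The choice of $\phi_1$ therefore implies
\begin{equation}\label{first}
|\ip{x}{\phi_1}| \geq \ip{x}{e}.
\end{equation}
Let $\beta_l=\arccos\psi_l \in (0,\pi/4)$. For a suitable $d \perp e$ with $|d|=1$ we have
\[
\phi_1=e\cos\beta_k+d\sin\beta_k, \qquad x=e\cos\alpha+d\sin\alpha, \qquad \alpha \in \{\pm\beta_0,\pm\beta_k\}.
\]
Inequality~\eqref{first} means that $\alpha \geq \beta_k/2$. If $k \geq 1$, then $\sin 2\beta_0 \leq 4a_0<a_1 \leq \sin\beta_k$, so $\beta_0<\beta_k/2$. Thus $\alpha=\beta_k$ in all cases. This means that $x=\phi_1$, and $f \in \R\D$.
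\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_weak}]
A realization of the CGA is admissible for every weakness sequence, which gives the first assertion. Let $t_1<1$. We show divergence for all $f \notin \R e$, and by the first assertion it suffices to consider $f \in \K_i$.

Move one tag of $f$ slightly to obtain $\phi_1 \in \K_i$ with $\n{f-\phi_1} \leq 1-t_1$ and $f \notin \spn\{e,\phi_1\}$. Then $F_f(\phi_1) \geq t_1$, so this choice is admissible. Continue with steps of the CGA. The resulting run diverges by Lemma~\ref{plane}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_all}]
Let $Y=\{x \in X : x^0=0\}$ and
\[
\mathcal{E} = \{g-g^0e : g \in \D,\ g \neq \pm e\}.
\]
The function $P$ is even in the variable $x^0$ alone. Hence $\n{y+se} \geq \n{y}$ for $y \in Y$ and $s \in \R$, and $F_y(e)=0$ for non-zero $y \in Y$. In particular the elements of $\mathcal{E}$ have norms in $[a_0,1]$. Lemma~\ref{dictionary}, applied to vectors of $Y$, shows that $\mathcal{E}$ has dense span in $Y$ and that all suprema on $\mathcal{E}$ are attained.

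It also follows that the remainders of a realization of the CGA for $f \in Y$ with respect to $\mathcal{E}$ are, up to a shift of the index, those of a run in $X$ with $\phi_1=e$. By Lemma~\ref{plane}, convergence forces $f \in \R e \cap Y=\{0\}$.
\end{proof}

\section{Divergence of all realizations of the weak algorithm}\label{weak}

In this section we prove Proposition~\ref{prop} and Theorem~\ref{generic}. The notation of section~\ref{proofs} is no longer in force.

\begin{proof}[Proof of Proposition~\ref{prop}]
Put $\Phi_0=\{0\}$. Since the space is infinite-dimensional and $t_n<1$, we can successively choose $\phi_n \in \D$ so that
\[
d_n := \dist(\phi_n,\Phi_{n-1}) > t_ns_n, \qquad s_n := \sup_{g \in \D}\dist(g,\Phi_{n-1})>0.
\]
Take numbers $c_n>0$ that decrease so fast that the tails $r_n=\sum_{l>n}c_l$ satisfy $2r_n<c_n(d_n-t_ns_n)$. Let $f=\sum_n c_n\phi_n$.

Then $\dist(f,\Phi_{n-1}) \geq c_nd_n-r_n>0$. Let $F$ be the norming functional of a corresponding remainder. As $F$ vanishes on $\Phi_{n-1}$,
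\[
c_nd_n-r_n \leq F(f) \leq c_nF(\phi_n)+r_n.
\]
Hence $F(\phi_n)>t_ns_n \geq t_n\sup_{g \in \D}F(g)$. So $\{\phi_n\}$ defines a realization that never stops, and $\n{f_n} \leq r_n \to 0$.
\end{proof}

In the next proof the norm is smoothed by adding a compact ellipsoid to the unit ball, which is a classical device (see~\cite[Chapter~II]{DGZ}).

\begin{proof}[Proof of Theorem~\ref{generic}]
Write $X=Y \oplus Z$ with closed summands and $\dim Z=\infty$, where $\dim Y=2$ in part~1 and $\dim Y=\infty$ in part~2. Passing to an equivalent norm $|\cdot|$, we may assume that $|y+z|=|y|+|z|$ for $y \in Y$ and $z \in Z$. Let $B$ be the unit ball of this norm, and let $S\colon\ell_2 \to X$ be a compact operator of norm at most one with dense range.

The image of the unit ball $B_{\ell_2}$ under $S$ is compact, so $B+S(B_{\ell_2})$ is the closed unit ball of an equivalent norm $\n{\cdot} \leq |\cdot|$. The dual norm is
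\[
\n{F} = \max\{|F|_Y,|F|_Z\}+\n{S^*F}_2 \leq 2\max\{|F|_Y,|F|_Z\},
\]
where $|F|_Y$ and $|F|_Z$ are the $|\cdot|$-norms of the restrictions of $F$. It is strictly convex because $S^*$ is injective. Hence $\n{\cdot}$ is smooth.

Let $\n{x}=1$, and write $x=x'+Sh$ with $x' \in B$ and $h \in B_{\ell_2}$. Then $F_x$ attains its maximum over $B$ at $x'$. If $|F_x|_Z<|F_x|_Y$, this forces $x' \in Y$. Therefore
\begin{equation}\label{half}
x \notin Y+S(\ell_2) \quad\Longrightarrow\quad |F_x|_Z \geq 1/2.
\end{equation}

Let $\D_Z$ be a countable symmetric dense subset of the $\n{\cdot}$-unit sphere of $Z$. In part~1 let $\D_Y=\{\pm y_1,\pm y_2\}$, where $y_1,y_2 \in Y$ are linearly independent unit vectors with $\n{y_1-y_2}<t/2$. In part~2 let $\D_Y=\{\pm y_k\}_{k=1}^\infty$, where $\{y_k\}$ is a convergent sequence of unit vectors with dense span in $Y$. To obtain one, fix $y_1$ and normalize the vectors $y_1+u_k/k$, $k \geq 2$, where the unit vectors $u_k$ have dense span in $Y$. In both cases $\D=\D_Y \cup \D_Z$ is a countable dictionary.

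The subspace
\[
L = Y+S(\ell_2)+\spn\D_Z
\]
is the preimage of a $\sigma$-compact subspace of $Z$ under the projection of $X$ onto $Z$. So $L$ is a proper $F_\sigma$ subspace, and it contains $\D$. Let $f \notin L$ and consider any realization for $f$. All its remainders lie outside $L$, and~\eqref{half} gives $\sup_{g \in \D}F_{f_{n-1}}(g) \geq 1/2$. Consequently
\begin{equation}\label{separated}
\n{\phi_n \pm \phi_l} \geq F_{f_{n-1}}(\phi_n) \geq t_n/2 \qquad (l<n).
\end{equation}

In part~1, estimate~\eqref{separated} shows that the realization uses at most one of the pairs $\pm y_1$ and $\pm y_2$. If it converges, then $f$ lies in one of the closed hyperplanes $Z+\R y_1$ and $Z+\R y_2$. We take $\mathcal{N}$ to be the union of $L$ and these hyperplanes.

In part~2 the set $\D_Y$ is relatively compact. By~\eqref{separated} and the assumption $\liminf t_n>0$, only finitely many $\phi_n$ belong to it. The sum of $Z$ and a finite-dimensional subspace is closed. So if the realization converges, then $f$ lies in $Z+\spn\D_Y$, which is a proper $F_\sigma$ subspace. We take $\mathcal{N}=L \cup (Z+\spn\D_Y)$.
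\end{proof}

\begin{thebibliography}{9}

\bibitem{B}
P.\,A.~Borodin, Example of divergence of a greedy algorithm with respect to an asymmetric dictionary, Math. Notes 109 (2021), 379--385.

\bibitem{D}
A.\,V.~Dereventsov, On the generalized Approximate Weak Chebyshev Greedy Algorithm, arXiv:1603.09006.

\bibitem{DT}
A.\,V.~Dereventsov and V.\,N.~Temlyakov, A unified way of analyzing some greedy algorithms, arXiv:1801.06198.

\bibitem{DGZ}
R.~Deville, G.~Godefroy, and V.~Zizler, Smoothness and Renormings in Banach Spaces, Longman, Harlow, 1993.

\bibitem{DKT}
S.\,J.~Dilworth, D.~Kutzarova, and V.\,N.~Temlyakov, Convergence of some greedy algorithms in Banach spaces, J. Fourier Anal. Appl. 8 (2002), 489--505.

\bibitem{DDGS}
M.\,J.~Donahue, C.~Darken, L.~Gurvits, and E.~Sontag, Rates of convex approximation in non-Hilbert spaces, Constr. Approx. 13 (1997), 187--220.

\bibitem{L}
E.\,D.~Livshits, Convergence of greedy algorithms in Banach spaces, Math. Notes 73 (2003), 342--358.

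\bibitem{T}
V.\,N.~Temlyakov, Greedy algorithms in Banach spaces, Adv. Comput. Math. 14 (2001), 277--292.

\end{thebibliography}

\end{document}
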